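# Asymptotics of the Indirect Maximum Entropy Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The indirect maximum entropy bandwidth matches the distribution of the leave-one-out kernel estimates of a distribution function to the marginal of the uniform distribution on a permutohedron. Oryshchenko (2016) conjectured that this marginal tends to the uniform density, and that its moments converge from below at the rate $n^{-1/2}$. This paper proves the conjecture and gives the $n^{-1/2}$ terms of the density, the distribution function and all moments in closed form.

The Cramér–von Mises, Neyman smooth test and moment-based bandwidths, multiplied by $n^{1/4}$, are then shown to converge almost surely to explicit constants. The constant is positive for every smooth density exactly when the Cramér–von Mises weight parameter is at most $1/2$, or at most three moments are used. In particular, the Anderson–Darling bandwidth has exact order $n^{-1/4}$, whereas the classical Cramér–von Mises bandwidth need not. The second moment bandwidth is asymptotically normal with relative error of order $n^{-1/2}$.

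## 1 Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from a distribution function (d.f.) $F$ with density $f$, and let $k$ be a symmetric probability density with d.f. $K$. For a bandwidth $b>0$, the kernel estimator of $F$ and its leave-one-out values are

$$
\widehat F(x;b)=\frac1n\sum_{j=1}^nK\Big(\frac{x-X_j}{b}\Big),\qquad V_i(b)=\frac1{n-1}\sum_{j\ne i}K\Big(\frac{X_i-X_j}{b}\Big). \tag{1}
$$

The vector $V(b)$ lies in the permutohedron $\Pi_n$, the convex hull of the permutations of $(0,1,\dots,n-1)/(n-1)$. Let $l_n$ and $L_n$ be the density and d.f. of one coordinate of a uniform random point of $\Pi_n$. The indirect maximum entropy (iMaxEnt) bandwidth of Oryshchenko (2016) makes the empirical d.f. $G_n(\cdot;b)$ of the $V_i(b)$ as close as possible to $L_n$.

That paper expresses $l_n$ through volumes of permutohedra (its Lemma 3) and leaves the limiting behaviour open. Its Conjecture 1 states that

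- (a) $l_n(u)\to1$ for $0<u<1$;
- (b) $\int_0^1u^jl_n(u)du=(j+1)^{-1}-\gamma_jn^{-1/2}+o(n^{-1/2})$ for $j\ge2$ and some constants $\gamma_j>0$.

Conditionally on (b), it argues that the population bandwidth has order $n^{-1/4}$. It gives no limit theorem for the estimated bandwidths.

This paper proves a sharper form of the conjecture (Theorem 1) and finds the almost sure limits of the estimated bandwidths (Theorem 2). The order $n^{-1/4}$ turns out to hold for all smooth densities only for some criteria, and Theorem 3 determines which. Theorem 4 gives a limit distribution.

The closest results on $l_n$ come from geometry and combinatorics. Conway and Sloane (1982) computed the second moment of the permutohedron exactly, so the cases $j=2,3$ of (b) are implicit in their work. The decomposition into forests used below is a version for sections of the classical decomposition of a zonotope (Shephard, 1974; Postnikov, 2009). For a coordinate of a random parking function, a related discrete model, boundary effects and moment corrections were found by Diaconis and Hicks (2017) and Kenyon and Yin (2021). Donderwinkel and Kolesnik (2024) obtained the scaling limit of a random ordered lattice point of the permutohedron. None of these results gives an expansion of $l_n$.

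On the statistical side, the closest method is the discrepancy principle, which fixes the distance between $\widehat F$ and the empirical d.f. (Eggermont and LaRiccia, 1996). Mildenberger (2011) gives exact limits for that bandwidth when the distance is polynomially larger than $n^{-1/2}$, and an upper bound when it has order $n^{-1/2}$, the scale relevant here. Hjort and Walker (2001) identify $n^{-1/4}$ as the critical bandwidth order for $\widehat F$ to stay within the Kolmogorov bands.

Section 2 states the results, Section 3 compares them with existing simulations, and Section 4 concludes. All proofs are in the appendices.

**Notation.** Throughout, $w(t)=t(1-t)$, $\mu_j=\int z^jk(z)dz$, $R_j=\int f^j(x)dx$, and $F_n$ is the empirical d.f. of the sample. The central moments of $l_n$ are $m_{j,n}$, and $\rho_j$ are the orthonormal Legendre polynomials on $[0,1]$. The standard normal density and d.f. are $\varphi$ and $\Phi$. The variables $U,U_1,U_2,\dots$ are independent and uniform on $[0,1]$. Positive constants $c,C$ may change from line to line and do not depend on $n$ or $b$. Finally,

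$$
\lambda(t)=\kappa(1-2t)\sqrt{w(t)},\qquad \kappa=\frac{8}{3\sqrt{2\pi}}. \tag{2}
$$

## 2 Main results

### 2.1 Assumptions

**Assumption 1.** (a) $X_1,X_2,\dots$ are independent with a common density $f$ whose derivative is Lipschitz on $\mathbb R$; (b) $f'''$ exists and is bounded and continuous.

**Assumption 2.** $k$ is a symmetric probability density with $\mu_4<\infty$.

Both follow from the assumptions of Oryshchenko (2016): if $f$ and $f^{(4)}$ are square integrable, then $f'$, $f''$ and $f'''$ are bounded and continuous. Assumption 1(b) is used only in Theorem 4.

### 2.2 The maximum entropy marginal

Choose uniformly one of the $(N+1)^{N-1}$ forests of rooted trees on $\{1,\dots,N\}$, independently of the $U_i$. Let $T_1,\dots,T_D$ be the sizes of its trees, and put $Y_N=\sum_{i\le D}T_iU_i$ and $Y_0=0$.

**Lemma 1.** For $n\ge2$, $l_n$ is the density of $Y_{n-1}/(n-1)$. Moreover,

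$$
m_{2,n}=\frac{n(n-Q(n))}{12(n-1)^2},\qquad Q(n)=\sum_{j=1}^n\frac{n!}{(n-j)!\,n^j}. \tag{3}
$$

$\square$

Formula (3) is a form of the result of Conway and Sloane (1982). It is needed for Theorem 4.

**Theorem 1.** (a) Uniformly in $0<u<1$,

$$
L_n(u)=u-\frac{\lambda(u)}{\sqrt n}+O(n^{-1}), \tag{4}
$$

$$
l_n(u)=1+\frac{4}{3\sqrt{2\pi n}}\,\frac{8w(u)-1}{\sqrt{w(u)}}+O\big(n^{-1}+(nw(u))^{-3/2}\big). \tag{5}
$$

(b) For every integer $j\ge2$, the $j$th moment of $l_n$ is strictly less than $1/(j+1)$ for all $n\ge3$, and

$$
\int_0^1u^jl_n(u)du=\frac1{j+1}-\frac{\gamma_j}{\sqrt n}+O(n^{-1}),\qquad \gamma_j=\frac{2\sqrt2}{3}\,\frac{j(j-1)\,\Gamma(j+\frac12)}{(j+2)!}. \tag{6}
$$

In particular, $\gamma_2=\sqrt{2\pi}/24$. $\square$

Both parts of the conjecture follow.

### 2.3 The leave-one-out estimates

**Lemma 2.** Under Assumption 1(a), $f'=q\circ F$ for a function $q$ on $[0,1]$ which is Hölder continuous with exponent $1/3$ and vanishes at $0$ and $1$. Furthermore,

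$$
f^2(x)=2\int_0^{F(x)}q(t)dt,\qquad \int_0^1q(t)dt=0,\qquad \int_0^1(1-2t)q(t)dt=R_3. \tag{7}
$$

$\square$

Put $u_i(b)=L_n(V_i(b))$, and define

$$
Z_n(t;b)=\sqrt n\,\big[t-G_n(L_n^{-1}(t);b)\big],\qquad \theta=\theta_n(b)=\tfrac12\mu_2b^2\sqrt n .
$$

The process $Z_n$ is deterministic to first order, uniformly in the bandwidth.

**Lemma 3.** Under Assumptions 1(a) and 2, with probability $1-O(n^{-2})$, simultaneously for all $0<b\le1$,

$$
\sup_{0\le t\le1}\big|Z_n(t;b)-\theta q(t)+\lambda(t)\big|\le C(1+\theta)\big(b^{2/3}+n^{-1/8}\ln n\big). \tag{8}
$$

$\square$

### 2.4 The indirect maximum entropy bandwidth

Each of the following criteria $\mathcal C_n(b)$ is paired with a positive semi-definite bilinear form $\langle\cdot,\cdot\rangle$, whose seminorm is written $\|\cdot\|$. The first three criteria are minimised over all $b>0$.

**(i) Cramér–von Mises (CvM).** For $\alpha\ge0$ and $0\le\epsilon_n\to0$,

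$$
\mathcal C_n(b)=\int_{\epsilon_n}^{1-\epsilon_n}Z_n^2(t;b)\,w^{\alpha-1}(t)dt,\qquad \langle g,h\rangle=\int_0^1gh\,w^{\alpha-1}.
$$

The classical criterion has $\alpha=1$ and the Anderson–Darling (AD) criterion has $\alpha=0$. When $\alpha=0$, assume either that $\ln(1/\epsilon_n)=o(n)$, or that $k$ is Gaussian and $\mathrm EX_1^4<\infty$.

**(ii) Neyman smooth test (NS-$r$).** For $r\ge2$,

$$
\mathcal C_n(b)=\sum_{j=1}^r\Big[n^{-1/2}\sum_{i=1}^n\rho_j(u_i(b))\Big]^2,\qquad \langle g,h\rangle=\sum_{j=1}^r\int_0^1 g\rho_j'\int_0^1 h\rho_j' .
$$

**(iii) Continuously updating moment estimator (CUE-$r$).** For $r\ge2$, let $g_i$ be the vector with entries $(V_i(b)-\frac12)^j-m_{j,n}$, $2\le j\le r$. Let $\bar g$ be the average of the $g_i$, and $\widehat\Omega=n^{-1}\sum_ig_ig_i^{\mathsf T}$. Then $\mathcal C_n(b)=n\bar g^{\mathsf T}\widehat\Omega^{+}\bar g$, where $+$ denotes the Moore–Penrose inverse. The form is as in (ii), with the $\rho_j$ replaced by an orthonormal basis of the span of $(t-\frac12)^j-\mathrm E(U-\frac12)^j$, $2\le j\le r$.

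**(iv) CvM with fixed trimming.** For $\alpha\ge0$ and a fixed $\epsilon\in(0,1/2)$, take both integrals in (i) over $[\epsilon,1-\epsilon]$, and assume that $q$ is not identically zero there. Minimise over $0<b\le\bar b_n$, where $\bar b_n\to0$ and $n^{1/4}\bar b_n\to\infty$.

The extra condition for $\alpha=0$ in (i) controls the two extreme observations. If $k$ is supported on $[-1,1]$, for example, the untrimmed AD criterion is infinite whenever $b$ is less than the gap between the two smallest observations.

**Theorem 2.** Let Assumptions 1(a) and 2 hold. For each of the criteria (i)–(iv), $0<\|q\|<\infty$. Put

$$
\theta^*=\frac{\max\{\langle q,\lambda\rangle,0\}}{\|q\|^2},\qquad c^*=\Big(\frac{2\theta^*}{\mu_2}\Big)^{1/2}.
$$

With probability one, every sequence $\hat b_n$ with $\mathcal C_n(\hat b_n)\le\inf_b\mathcal C_n(b)+o(1)$ satisfies

$$
n^{1/4}\hat b_n\to c^*,\qquad \mathcal C_n(\hat b_n)\to\|\theta^*q-\lambda\|^2 .
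$$

$\square$

**Theorem 3.** (a) For criterion (i) with $0\le\alpha\le1/2$, and for criteria (ii) and (iii) with $r\in\{2,3\}$, $\langle q,\lambda\rangle>0$ for every density satisfying Assumption 1(a). Hence $c^*>0$.

(b) For criterion (i) with any $\alpha>1/2$, for criteria (ii) and (iii) with any $r\ge4$, and for criterion (iv) with any $\alpha$ and $\epsilon$, there is a mixture of two normal densities with $\langle q,\lambda\rangle<0$. For that density, $\hat b_n=o(n^{-1/4})$ almost surely. $\square$

#### 2.4.1 Minimum Cramér–von Mises estimators

For the AD criterion, formula (B.4) below gives

$$
(c^*)^2=\frac{4}{3\sqrt{2\pi}\,\mu_2}\;\frac{\int f^3\,[F(1-F)]^{-3/2}dx}{\int f\,(f')^2\,[F(1-F)]^{-1}dx}, \tag{9}
$$

with both integrals taken over $\{0<F<1\}$.

Let $G=\mathrm EG_n$ be the d.f. of $V_1(b)$, and take $\alpha=1$. Taking expectations in Lemma 3 shows that, as $n\to\infty$ and $b\to0$,

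$$
\int_0^1(G-L_n)^2dL_n=\tfrac14\mu_2^2\|q\|^2b^4-\mu_2\langle q,\lambda\rangle b^2n^{-1/2}+\frac{16}{135\pi}\,n^{-1}+o(b^4+n^{-1}).
$$

This is the form anticipated in Oryshchenko (2016, Section 2.3.1), where the coefficient here equal to $\mu_2\langle q,\lambda\rangle$ is asserted to be positive. By Theorem 3(b) it can be negative.

Since $\int_0^t\lambda=\frac23\kappa w^{3/2}(t)$, formula (7) also shows when the fit is asymptotically exact. The minimum of criterion (i) tends to zero if and only if $f$ is proportional to $[F(1-F)]^{3/4}$.

#### 2.4.2 Moment-based estimators and the Neyman smooth test

For NS-2 and CUE-2, $\theta^*=\gamma_2/R_3$, so $c^*$ equals

$$
c_2=\Big(\frac{\sqrt{2\pi}}{12\mu_2R_3}\Big)^{1/2}. \tag{10}
$$

For $r=3$, put $\varrho=(\int q\rho_3'/\int q\rho_2')^2$. The squared $L^2$ norm of $(t-\frac12)^3$ is $1/448$, and it becomes $1/2800$ once the projection on $t-\frac12$ is removed. As $\int q=0$, the limits are $c_2(1+\varrho)^{-1/2}$ for NS-3 and $c_2(1+\frac4{25}\varrho)^{-1/2}$ for CUE-3. Thus NS-3 reacts more strongly to skewness, a difference observed but not explained in Oryshchenko (2016).

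Let $s_n^2(b)=n^{-1}\sum_i(V_i(b)-\frac12)^2$.

**Theorem 4.** Let Assumptions 1(a,b) and 2 hold. Almost surely, the equation $s_n^2(b)=m_{2,n}$ has a root for every $n\ge2$. Any measurable choice of root $\hat b_n$ satisfies

$$
\sqrt n\Big(\frac{\hat b_n}{c_2n^{-1/4}}-1\Big)\xrightarrow{d}\mathcal N\Big(\beta,\ \frac94\Big(\frac{R_5}{R_3^2}-1\Big)\Big),
$$

where

$$
\beta=\frac{\Lambda c_2^4-1/36}{2\gamma_2},\qquad \Lambda=\frac{5\mu_4+6\mu_2^2}{24}\int f\,(f')^2dx .
$$

$\square$

## 3 Comparison with simulation results

The table compares the leading terms above with simulated values from the supplement to Oryshchenko (2016). The bandwidth rows refer to standard normal $f$ and $k$ with $n=1000$. In that case $c_2\approx1.508$, and numerical integration in (9) gives $c^*\approx1.53$ for AD.

| Quantity | Asymptotic | Simulated |
|---|---|---|
| $m_{2,n}$ at $n=10^6$ | 0.08323 | 0.08323 |
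| $m_{4,n}$ at $n=10^6$ | 0.012474 | 0.012474 |
| AD bandwidth, median | 0.272 | 0.2648 |
| CUE-2 bandwidth, median | 0.268 | 0.2716 |
| CUE-2 bandwidth, standard deviation | 0.0074 | 0.0074 |

The densities constructed for Theorem 3(b) have a narrow peak on a broad base, as does the kurtotic unimodal density in that study. Its median NS-4 and CUE-4 bandwidths at $n=1000$ are $0.0010$ and $0.0026$, against $0.0458$ for AD. This is consistent with the collapse described in the theorem.

## 4 Concluding remarks

The first-order behaviour of the iMaxEnt bandwidth is determined by the projection of the universal function $\lambda$ on the ray generated by $q$. Theorem 3 supports the use of the AD criterion, and suggests that any trimming should vanish with the sample size, for instance as $\epsilon_n=1/n$.

Using this bandwidth for the d.f. has a first-order cost. By (B.2), $\sqrt n[\widehat F(x;\hat b_n)-F_n(x)]\to\theta^*f'(x)$ uniformly and almost surely, so the smoothing bias has the same order as the sampling error when $\theta^*>0$. Limit distributions for the other criteria, and the exact order of $\hat b_n$ when $\theta^*=0$, are not determined here.

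# Appendices

## A Uniform distribution over the permutohedron

In this appendix $N=n-1$.

**Proof of Lemma 1.** Measure volume in a hyperplane $\{\sum_iz_i=\text{const}\}$ as Lebesgue measure after deleting any one coordinate. A point of $\mathbb R^1$ has volume one. For a nonempty compact convex set $A$ in such a hyperplane, let $A/ij$ be its image when the coordinates $z_i,z_j$ are replaced by their sum. Let $e_i$ be the standard basis vectors. Deleting coordinate $j$ and integrating along coordinate $i$ gives

$$
\mathrm{Vol}(A+[e_i,e_j])=\mathrm{Vol}(A)+\mathrm{Vol}(A/ij).
$$

Merging two coordinates sends any other segment $[e_a,e_{a'}]$ to a segment of the same kind or to a point. Induction on the number of segments therefore yields

$$
\mathrm{Vol}\Big(A+\sum_{i<j\le N}[e_i,e_j]\Big)=\sum_{\mathcal F}\mathrm{Vol}(A/\mathcal F).
$$

Here $\mathcal F$ runs over the forests on $\{1,\dots,N\}$, and $A/\mathcal F$ is obtained by summing the coordinates within each tree.

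The regular permutohedron is the zonotope $N\Pi_n=\sum_{i<j\le n}[e_i,e_j]$ (Postnikov, 2009, Proposition 2.3). Its section at $x_n=y$ is $A+\sum_{i<j\le N}[e_i,e_j]$ with $A=\{z\in[0,1]^N:\sum z_i=N-y\}$. If the trees of $\mathcal F$ have sizes $T_i$, then $A/\mathcal F$ is the section of the box $\prod_i[0,T_i]$ at coordinate sum $N-y$. Its volume is $\prod_iT_i$ times the density of $\sum_iT_iU_i$ at $N-y$, or equivalently at $y$. The factor $\prod_iT_i$ counts the choices of roots, which proves the first claim.

It follows that $12N^2m_{2,n}=\mathrm E\sum_iT_i^2$. Join the roots to a new vertex to obtain a uniform tree on $n$ vertices. Then $N^2-\sum_iT_i^2$ counts the directed paths having the new vertex in their interior. A given path on $j$ vertices belongs to $jn^{n-j-1}$ of the $n^{n-2}$ trees. Let $\pi_j$ be the $j$th summand of $Q(n)$, with $\pi_{n+1}=0$, so that $j\pi_j=n(\pi_j-\pi_{j+1})$. By symmetry among the vertices,

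$$
N^2-\mathrm E\sum_iT_i^2=\sum_{j\ge3}(j-2)j\pi_j=n\sum_{j\ge3}\pi_j=nQ(n)-2n+1.
$$

This is (3). $\blacksquare$

**Proof of Theorem 1.** Write $\ell_N(y)=l_n(y/N)$. By symmetry it suffices to consider $0\le y\le N/2$. Put $u=y/N$.

*Step 1: a recursion.* Let $a_i=i^{i-1}e^{-i}/i!$ and $p_j=a_{N-j}a_{j+1}/a_{N+1}$ for $0\le j<N$. The tree containing vertex $1$ has size $N-j$ with probability

$$
\binom{N-1}{j}\frac{(N-j)^{N-j-1}(j+1)^{j-1}}{(N+1)^{N-1}}=\Big(1-\frac jN\Big)p_j .
$$

Given this event, $Y_N$ is distributed as $(N-j)U+Y_j$ with independent summands. Hence

$$
\ell_N(y)=\sum_{j=0}^{N-1}p_j\,\mathrm P(y-N+j\le Y_j\le y),\qquad \sum_{j=0}^{N-1}p_j\Big(1-\frac jN\Big)=1. \tag{A.1}
$$

Let $j^*=\min(j,N-j)$. For $1\le j<N$, Stirling's formula gives

$$
p_j=\frac{1+O(1/j^*)}{\sqrt{2\pi}\,N^{3/2}\,w^{3/2}(j/N)}\le C(j^*)^{-3/2}. \tag{A.2}
$$

Also $p_0=(1-1/n)^{n-2}\in[e^{-1},1]$. Therefore

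$$
e^{-1}\le\ell_N\le C. \tag{A.3}
$$

Put $\Delta_j(s)=\mathrm P(Y_j\le s)-\mathrm P(jU\le s)$, which vanishes outside $(0,j)$. Subtracting the identities in (A.1) gives $\ell_N(y)-1=A_N+B_N$, where

$$
A_N=\sum_{j=1}^{N-1}p_j\,h_u(j/N),\qquad B_N=\sum_{y<j<N}p_j\big[\Delta_j(y)-\Delta_j(y-N+j)\big],
$$

$$
h_u(x)=\begin{cases}x,&0<x\le u,\\ u/x-1+x,&u\le x\le1-u,\\ (1-x)^2/x,&1-u\le x<1.\end{cases}
$$

*Step 2: a preliminary bound.* The coefficient of $p_j$ in $A_N+B_N$ equals $j/N$ for $j\le y$ and is always at most one in absolute value. For $j>N/2$ it is $O((N-j)/N)$, by (A.3). Thus

$$
|\ell_N(y)-1|\le C\Big(N^{-1}\sum_{j\le N}j^{-1/2}+\sum_{j>y}j^{-3/2}\Big)\le C(1+y)^{-1/2}.
$$

Since $\Delta_j'=(\ell_j-1)/j$, it follows that for $0<s<j$,

$$
|\Delta_j'(s)|\le\frac{C}{j\sqrt{\min(s,j-s)}},\qquad |\Delta_j(s)|\le\frac{C\sqrt s}{j}. \tag{A.4}
$$

Define $\delta_j=\sup_{0\le v\le1}|\Delta_j(jv)+j^{-1/2}\lambda(v)|$. Then $\delta_j=O(j^{-1/2})$. In Steps 3 and 4, assume $1\le y\le N/2$.

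*Step 3: the main term.* Let $\tau=h_uw^{-3/2}$. The relative error in (A.2) contributes at most $C\sum_j(j^*)^{-5/2}|h_u(j/N)|=O(N^{-1}+y^{-3/2})$ to $A_N$.

The function $\tau$ is continuous and piecewise smooth. Outside $[u,1-u]$, $|\tau|\le Cw^{-1/2}$ and $|\tau'|\le Cw^{-3/2}$. Inside that interval, $|\tau'|\le Cw^{-5/2}$. So the total variation of $\tau$ on $[1/N,1-1/N]$ is $O(N^{1/2}+u^{-3/2})$, and its integral over the two remaining intervals is $O(N^{-1/2})$. Comparing the sum with an integral gives

$$
A_N=\frac{I(u)}{\sqrt{2\pi N}}+O(N^{-1}+y^{-3/2}),\qquad I(u)=\int_0^1\tau(x)dx .
$$

Now $I'(u)=\int_u^{1-u}x^{-1}w^{-3/2}(x)dx$, so $I'(1/2)=0$ and $I''=-w^{-5/2}$. Also

$$
I(\tfrac12)=\int_0^{1/2}x^{-1/2}(1-x)^{-3/2}dx+\int_{1/2}^1x^{-5/2}(1-x)^{1/2}dx=2+\tfrac23 .
$$

Differentiating (2) gives

$$
\lambda'=\kappa\,\frac{1-8w}{2\sqrt w},\qquad \lambda''(\tfrac12)=0,\qquad \lambda'''=\frac{w^{-5/2}}{\sqrt{2\pi}}. \tag{A.5}
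$$

Hence $I=-\sqrt{2\pi}\,\lambda'$.

*Step 4: the remainder.* Split $B_N$ into three ranges.

For $j>3N/4$, put $i=N-j$. By (A.4), $|\Delta_j'(s)|\le C/(N\sqrt s)$ on $(0,y]$. These terms contribute at most $CN^{-1}\sum_ii^{-3/2}\min(i/\sqrt y,\sqrt y)=O(N^{-1})$.

For $N/2<j\le3N/4$, each term is $O(N^{-2})$, so the total is $O(N^{-1})$.

For $y<j\le N/2$, $\Delta_j(y-N+j)=0$ and $p_j=(2\pi)^{-1/2}j^{-3/2}[1+O(1/j+j/N)]$. By (A.4), these terms sum to

$$
-\frac1{\sqrt{2\pi}}\sum_{y<j\le N/2}j^{-2}\lambda(y/j)+O\Big(N^{-1}+y^{-2}+\sum_{y<j\le N}j^{-3/2}\delta_j\Big).
$$

Extending the first sum to infinity changes it by $O(N^{-1})$. On $[y,\infty)$, the function $s\mapsto s^{-2}\lambda(y/s)$ has total variation $O(y^{-2})$ and integral $y^{-1}\int_0^1\lambda=0$. The first sum is therefore $O(N^{-1}+y^{-2})$.

*Step 5: iteration.* Steps 3 and 4 show that, for $1\le y\le N/2$,

$$
\big|\ell_N(y)-1+N^{-1/2}\lambda'(y/N)\big|\le C\Big(N^{-1}+y^{-3/2}+\sum_{y<j\le N}j^{-3/2}\delta_j\Big). \tag{A.6}
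$$

For $0<y<1$ the left side is $O(y^{-1/2})$. Integrating in $y$ and using symmetry gives

$$
N\delta_N\le C\Big(1+\sum_{j\le N}j^{-1/2}\delta_j\Big).
$$

Inserting $\delta_j=O(j^{-1/2})$ yields $\delta_N=O(N^{-1}\ln N)$. Inserting this in turn yields $\delta_N=O(N^{-1})$. The sum in (A.6) is then $O(y^{-3/2})$. Replacing $N$ by $n$ is within the stated errors, so (4) and (5) follow.

*Step 6: moments.* By Jensen's inequality, $\mathrm E(\sum_iT_iU_i/N)^j\le\mathrm EU^j$. The inequality is strict for $n\ge3$, because then $\mathrm P(D\ge2)>0$. Integration by parts and (4) give the expansion in (6) with

$$
\gamma_j=-j\int_0^1u^{j-1}\lambda(u)du=\kappa j\big[2B(j+\tfrac32,\tfrac32)-B(j+\tfrac12,\tfrac32)\big]=\kappa\,\frac{j(j-1)}{j+2}B(j+\tfrac12,\tfrac32),
$$

where $B$ is the beta function. This is the stated value. $\blacksquare$

## B Proofs of the results on the bandwidth

**Proof of Lemma 2.** Let $M$ be a Lipschitz constant for $f'$, let $x<y$, and put $d=|f'(y)-f'(x)|$. Then $y-x\ge d/M$, and $|f'|\ge d/2$ at one of the endpoints. So $[x,y]$ contains an interval of length $d/(4M)$ on which $|f'|\ge d/4$. Since $f\ge0$, integration over this interval gives

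$$
F(y)-F(x)\ge\frac{d^3}{128M^2}.
$$

Thus $q$ is well defined and Hölder on the range of $F$, and it extends to $[0,1]$. The limits $q(0)$ and $q(1)$ of $f'$ at $\mp\infty$ must vanish because $f$ is a density. Being Lipschitz and integrable, $f$ also vanishes at infinity. The substitution $t=F(x)$ and integration by parts give (7). $\blacksquare$

**Proof of Lemma 3.** Let $\nu_n$ be the empirical process of the uniform variables $F(X_i)$, so that $\sqrt n(F_n-F)=\nu_n\circ F$ almost surely. By Bernstein's inequality, an increment of $\nu_n$ over a fixed interval of length $h\ge1/n$ exceeds $C\sqrt h\ln n$ in absolute value with probability $O(n^{-4})$. Take a union bound over intervals with endpoints $t_i=i/n$, and use monotonicity of the empirical d.f. between these points. With probability $1-O(n^{-2})$,

$$
|\nu_n(t)-\nu_n(s)|\le C(|t-s|+n^{-1})^{1/2}\ln n\quad\text{for all }s,t. \tag{B.1}
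$$

Work on this event. Since $\widehat F(x;b)=\int F_n(x-bz)k(z)dz$, Taylor's formula for $F$ and (B.1) give, uniformly in $x$ and $b\le1$,

$$
\sqrt n\,[\widehat F(x;b)-F_n(x)]=\theta f'(x)+O\big(\theta b+(b+n^{-1})^{1/2}\ln n\big). \tag{B.2}
$$

Let $\eta=(1+\theta)(b^{2/3}+n^{-1/8}\ln n)$ and $\delta=b^2+n^{-1/2}$. Then $(1+\theta)\delta^{1/3}=O(\eta)$. Because $\sqrt b\le C\theta^{1/4}n^{-1/8}$, the error in (B.2) is also $O(\eta)$.

By (1), $V_i=[n\widehat F(X_i;b)-\frac12]/(n-1)$, so the $V_i$ are ordered as the $X_i$ are. By (B.1), $F(X_{(i)})=t_i+O(n^{-1/2}\ln n)$. Therefore (B.2) and Lemma 2 give

$$
\sqrt n\,(V_{(i)}-t_i)=\theta q(t_i)+O(\eta).
$$

In particular $V_{(i)}-t_i=O(\delta)$. Put $g=\theta q-\lambda$, which is Hölder with exponent $1/3$ and constant $O(1+\theta)$. By (4),

$$
\sqrt n\,(u_{(i)}-t_i)=g(t_i)+O(\eta),\qquad u_{(i)}-t_i=O(\delta).
$$

These relations also hold for $u_{(0)}=t_0=0$ and $u_{(n+1)}=t_{n+1}=1$, since $g(0)=g(1)=0$.

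Given $t$, let $i$ be the number of the $u_j$ not exceeding $t$. Then $u_{(i)}\le t\le u_{(i+1)}$, so $t-t_i=O(\delta)$. Moreover, $Z_n(t;b)=\sqrt n(t-t_i)$ lies between $\sqrt n(u_{(i)}-t_i)$ and $\sqrt n(u_{(i+1)}-t_{i+1})+n^{-1/2}$. Both bounds equal $g(t)+O(\eta)$. $\blacksquare$

**Lemma B.1.** If the observations are distinct, $s_n^2(b)$ is continuous and non-increasing. Its limits at $0$ and $\infty$ are $(n+1)/[12(n-1)]$ and $0$. $\square$

**Proof.** By symmetry of $k$,

$$
(n-1)\sum_{i\le j}V_{(i)}(b)=\binom j2+\sum_{i\le j<l}K\Big(\frac{X_{(i)}-X_{(l)}}b\Big).
$$

This is non-decreasing in $b$, and constant for $j=n$. So $V(b)$ majorises $V(b')$ when $b<b'$, and monotonicity follows from convexity of the square. Continuity and the limits follow from (1). $\blacksquare$

**Proof of Theorem 2.** Both $q$ and $\lambda$ are $O(w^{1/3})$, so their seminorms are finite. For (i)–(iii), $\|q\|>0$ by the last identity in (7). For (iv) it is assumed. By the Borel–Cantelli lemma, (8) holds almost surely for all large $n$. The following three properties will be established almost surely.

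1. For each $A<\infty$, $\ \liminf_n\inf_{\theta\le A}\{\mathcal C_n(b)-\|\theta q-\lambda\|^2\}\ge0$.
2. If $\theta_n(b)=\theta>0$ is held fixed, then $\mathcal C_n(b)\to\|\theta q-\lambda\|^2$.
3. $\lim_{A\to\infty}\liminf_n\inf_{\theta\ge A}\mathcal C_n(b)=\infty$.

These imply the theorem. By Property 2, $\limsup_n\mathcal C_n(\hat b_n)\le\min_{\theta\ge0}\|\theta q-\lambda\|^2$. By Property 3, $\theta_n(\hat b_n)$ is then bounded. By Property 1, each of its limit points minimises this strictly convex quadratic on $[0,\infty)$, and so equals $\theta^*$. The criterion values converge by the same two bounds.

*Properties 1 and 2.* For bounded $\theta$, the right side of (8) is $O(n^{-1/8}\ln n)$. This settles (iv), and also (i) with $\alpha>0$, where the weight is integrable.

For (ii) and (iii), integration by parts gives

$$
n^{-1/2}\sum_i\rho_j(u_i)=\int_0^1Z_n(t;b)\rho_j'(t)dt,\qquad \sqrt n\,\bar g_j=\int_0^1Z_n(L_n(v);b)\,j(v-\tfrac12)^{j-1}dv .
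$$

Uniformly for bounded $\theta$, $G_n$ tends to the uniform d.f. Hence $\widehat\Omega$ tends to the non-singular covariance matrix of $((U-\frac12)^j)_{j=2}^r$. Both properties follow from (4) and (8).

For (i) with $\alpha=0$, Property 1 follows by restricting the integral to $[\delta,1-\delta]$ and then letting $\delta\downarrow0$. For Property 2, (8) gives

$$
\int_{n^{-2}}^{1-n^{-2}}(Z_n-\theta q+\lambda)^2\,w^{-1}dt=O(n^{-1/4}\ln^3n).
$$

It remains to bound the contribution of the two end intervals. Since $V_{(2)}\ge1/(2n)$, (A.3) gives $u_{(2)}\ge1/(2en)>n^{-2}$ for large $n$. On $[0,n^{-2}]$, therefore, $Z_n^2\le nt^2+n^{-1}\mathbb 1\{t\ge u_{(1)}\}$. This interval contributes at most

$$
C\Big(n^{-3}+n^{-1}\ln\frac1{\max(u_{(1)},\epsilon_n)}\Big).
$$

The bound tends to zero if $\ln(1/\epsilon_n)=o(n)$. For the Gaussian kernel, use $u_{(1)}\ge(en)^{-1}K((X_{(1)}-X_{(2)})/b)$ to obtain

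$$
\ln(1/u_{(1)})\le C\Big(\ln n+b^{-2}\max_{i\le n}X_i^2\Big).
$$

If $\mathrm EX_1^4<\infty$, then $\max_{i\le n}X_i^2=o(\sqrt n)$ almost surely, and the right side is $o(n)$. The other end is symmetric.

*Property 3.* For (iv), (8) gives $\mathcal C_n^{1/2}=\|\theta q-\lambda\|+o(1+\theta)$ uniformly in $b\le\bar b_n$, which suffices.

For (i)–(iii), integration by parts and (4) give, for all $b>0$,

$$
J_n(b):=\int_0^1(1-2t)Z_n(t;b)dt=\sqrt n\,\big[\tfrac1{12}-s_n^2(b)\big]+O(1).
$$

Fix a sufficiently small $b_0>0$ and put $\bar\theta=\theta_n(\min(b,b_0))$. For all large $n$ and all $b>0$,

$$
J_n(b)\ge\tfrac12R_3\bar\theta-C,\qquad \sup_t|Z_n(t;b)|\le C(1+\bar\theta). \tag{B.3}
$$

For $b\le b_0$ this follows from (7) and (8). For $b>b_0$ it follows from Lemma B.1 and $|Z_n|\le\sqrt n$.

In each case (B.3) implies $\mathcal C_n^{1/2}\ge c\bar\theta-C$, which gives Property 3:

- For (i), a small fixed $\delta$ gives $\int_\delta^{1-\delta}|Z_n|\ge\frac14R_3\bar\theta-C$. Apply the Cauchy–Schwarz inequality.
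- For (ii), the term $j=2$ equals $180J_n^2$.
- For (iii), $\widehat\Omega$ is bounded and $\bar g$ lies in its range. So $\mathcal C_n\ge cn\bar g_2^2$, and $\sqrt n\,\bar g_2=-J_n+O(1)$. $\blacksquare$

**Proof of Theorem 3.** In every case $\langle q,\lambda\rangle=\int_0^1q\chi=\int\chi(F)ff'dx$ for a function $\chi$ which does not depend on $f$. By Lemma 2, $\int_0^tq=O(w^{4/3}(t))$. For (i)–(iii), $\chi$ is smooth on $(0,1)$ and is $O(w^{-1/2})$. Integration by parts then gives

$$
\langle q,\lambda\rangle=-\frac12\int\chi'(F(x))f^3(x)dx. \tag{B.4}
$$

*Criterion (i).* Here $\chi=\lambda w^{\alpha-1}$, and

$$
\chi'=\kappa w^{\alpha-3/2}\big(\alpha-\tfrac12-4\alpha w\big).
$$

For $0\le\alpha\le1/2$ this is negative on $(0,1)$, which proves (a). For $\alpha>1/2$, $\chi$ is bounded and $\chi'$ is positive near zero.

*Criteria (ii) and (iii).* Call a function even or odd according to its symmetry about $1/2$, and choose a basis consisting of even and odd polynomials. Since $\lambda$ is odd, only the even ones contribute to $\chi$. With $d=\lfloor r/2\rfloor$, both criteria therefore have

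$$
\chi=P',\qquad P=\sum_{j=1}^d\Big(\int_0^1\lambda\rho_{2j}'\Big)\rho_{2j}.
$$

Thus $\int PS=\int\lambda S'$ for every even polynomial $S$ of degree at most $2d$. Take $S=(w^2H)''$, where $H$ is even of degree at most $2d-2$. Integrate by parts, noting that all boundary terms vanish, and use (A.5). With $1-2t=\cos\vartheta$,

$$
\int_0^1\chi'w^2H\,dt=-\int_0^1\lambda'''w^2H\,dt=-\frac1{\sqrt{2\pi}}\int_0^\pi H\,d\vartheta. \tag{B.5}
$$

For $d=1$, $\chi'$ is constant, and $H=1$ shows that it is negative. This proves (a).

For $d\ge2$, consider the Gegenbauer polynomial (Olver et al., 2010, Ch. 18)

$$
C^{(5/2)}_{2d}(\cos\vartheta)=\sum_{j=0}^{2d}v_jv_{2d-j}\cos((2d-2j)\vartheta),\qquad v_j=\prod_{i=1}^j\Big(1+\frac3{2i}\Big).
$$

It is orthogonal under $w^2dt$ to all polynomials of lower degree, including $\chi'$. The polynomial $H=1+\cos(2d\vartheta)-C^{(5/2)}_{2d}(\cos\vartheta)/(2v_{2d})$ is even and has degree at most $2d-2$. So (B.5) gives

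$$
\int_0^1\chi'w^2\,[1+\cos(2d\vartheta)]\,dt=\sqrt{\frac\pi2}\,\Big(\frac{v_d^2}{2v_{2d}}-1\Big).
$$

The ratio $v_d^2/(2v_{2d})$ equals $35/33$ at $d=2$. It increases with $d$, because $v_j/v_{j-1}$ decreases with $j$. Hence $\chi'$ is positive somewhere in $(0,1)$.

*The counterexamples.* In every case of (b), $\chi$ is bounded and piecewise continuous. There are also $t_0$ and $p>0$, with $[t_0-p/2,t_0+p/2]\subset(0,1)$, such that

$$
\chi(t_0+s)>\chi(t_0-s)\qquad\text{for }0<s<p/2.
$$

For (i)–(iii), take a point where $\chi'>0$. For (iv), take $t_0=\epsilon$, where $\chi$ jumps from zero to a positive value.

Choose $x_0$ with $(1-p)\Phi(x_0)=t_0-p/2$, and let

$$
f(x)=(1-p)\varphi(x)+\frac p\sigma\,\varphi\Big(\frac{x-x_0}\sigma\Big).
$$

As $\sigma\downarrow0$, $F(x_0+\sigma z)\to t_0+s(z)$, where $s(z)=p[\Phi(z)-\frac12]$. The terms of $ff'$ which involve the first component have $L^1$ norm $O(\sigma^{-1})$. By dominated convergence,

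$$
\sigma^2\langle q,\lambda\rangle\to p^2\int_0^\infty\big[\chi(t_0+s(z))-\chi(t_0-s(z))\big]\varphi(z)\varphi'(z)dz<0 .
$$

Any sufficiently small $\sigma$ proves (b). $\blacksquare$

**Proof of Theorem 4.** A root exists by Lemma B.1, since $0<m_{2,n}\le1/12$.

Write $K_{ij}=K((X_i-X_j)/b)$, $S_{ij}=K_{ij}-\frac12=-S_{ji}$, and $W_{ijl}=K_{ij}K_{jl}K_{li}+K_{ji}K_{lj}K_{il}$. Direct expansion gives

$$
S_{ij}^2=\tfrac14-K_{ij}K_{ji},\qquad S_{ij}S_{il}+S_{ji}S_{jl}+S_{li}S_{lj}=\tfrac14-W_{ijl}.
$$

Let $\mathcal U_2$ and $\mathcal U_3$ be the averages of $K_{ij}K_{ji}$ over pairs and of $W_{ijl}$ over triples. Summation yields

$$
s_n^2(b)=\frac{n+1}{12(n-1)}-\frac{n-2}{3(n-1)}\,\mathcal U_3-\frac{\mathcal U_2}{n-1}. \tag{B.6}
$$

This is a smoothed version of the circular triad identity of Kendall and Babington Smith (1940).

Fix $a\in\mathbb R$ and take $b=c_2n^{-1/4}(1+a/\sqrt n)$. As $f$ is bounded, $\mathrm E\,\mathcal U_2=O(b)$, so the last term of (B.6) is $o_p(n^{-1})$.

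*The mean of $\mathcal U_3$.* Put $F_b(x)=\int F(x-bz)k(z)dz$. Then $F_b=F+\frac12\mu_2b^2f'+b^4r_b$, where $r_b\to\mu_4f'''/24$ pointwise and boundedly. Integration by parts, using $ff'''=(ff''-\frac12(f')^2)'$, gives

$$
\int(F-\tfrac12)ff'=-\tfrac12R_3,\qquad \int(F-\tfrac12)ff'''=\tfrac52\int f(f')^2 .
$$

Consequently,

$$
\tfrac13\mathrm EW_{123}=\tfrac1{12}-\int(F_b-\tfrac12)^2f=\tfrac12\mu_2R_3b^2-\Lambda b^4+o(b^4). \tag{B.7}
$$

*The fluctuations of $\mathcal U_3$.* At $(X_1,X_2,X_3)=(x,x+by,x+bz)$, the variable $W_{123}$ is a function $\zeta(y,z)$ which depends on neither $x$ nor $b$. In each of its two products, the three arguments of $K$ sum to zero. Hence

$$
0\le\zeta(y,z)\le2K\big(-\tfrac12\max(|y|,|z|)\big).
$$

So $\zeta$ is bounded and integrable, and $\sup_y\int\zeta(y,z)dz<\infty$. It follows that $b^{-2}\mathrm E(W_{123}\mid X_1=x)\to f^2(x)\iint\zeta$ pointwise and boundedly. Comparison with (B.7) gives $\iint\zeta=3\mu_2/2$.

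Furthermore, $\mathrm E(W_{123}\mid X_1,X_2)\le Cb$, so this conditional expectation has second moment $O(b^3)$. Also $\mathrm EW_{123}^2=O(b^2)$. The two degenerate terms in the Hoeffding (1948) decomposition of $\mathcal U_3$ thus have total variance $O(b^3n^{-2}+b^2n^{-3})=o(n^{-2})$.

Put $\xi_n=n^{-1/2}\sum_i(f^2(X_i)/R_3-1)$. Since $\mu_2R_3c_2^2/2=\gamma_2$,

$$
\tfrac13\,\mathcal U_3=\frac{\gamma_2}{\sqrt n}+\frac{\gamma_2(2a+3\xi_n)-\Lambda c_2^4}{n}+o_p(n^{-1}).
$$

*Conclusion.* Ramanujan's function satisfies $Q(n)=\sqrt{\pi n/2}-\frac13+O(n^{-1/2})$ (Knuth, 1997, Section 1.2.11.3). By (3),

$$
m_{2,n}=\frac1{12}-\frac{\gamma_2}{\sqrt n}+\frac7{36n}+O(n^{-3/2}).
$$

Substitution in (B.6) gives

$$
n\,[s_n^2(b)-m_{2,n}]=2\gamma_2\big(\beta-\tfrac32\xi_n-a\big)+o_p(1).
$$

By Lemma B.1,

$$
\{s_n^2(b)<m_{2,n}\}\subset\{\hat b_n\le b\}\subset\{s_n^2(b)\le m_{2,n}\}.
$$

Finally, $\xi_n\xrightarrow{d}\xi\sim\mathcal N(0,R_5/R_3^2-1)$. The variance is positive, because a continuous density cannot be constant on $\{f>0\}$. Hence $\mathrm P(\hat b_n\le b)\to\mathrm P(\beta-\frac32\xi\le a)$ for every $a$. $\blacksquare$
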